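# A short complexity analysis of a smoothing method for $P_*(\kappa)$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Hotta's complexity theorem [Hot] for the smoothing algorithm of [HIY00], applied to a $P_*(\kappa)$-LCP with a feasible interior point. The algorithm is unchanged, and the bound is stronger. At most $(1+4\kappa)^5\gamma^4B/\epsilon^5$ Newton iterations are needed, where $\gamma$ and $B$ depend on the problem and the initial point and stay bounded as $\epsilon\to0$. The estimates of [Hot] follow as a corollary, under a bound on the initial residual which [Hot] uses tacitly and without which they are false.

## 1 Introduction

Let $M$ be a real $n\times n$ matrix, $q\in\mathbb R^n$ and $N=\{1,\dots,n\}$. The linear complementarity problem (LCP) asks for $(x,y)\in\mathbb R^{2n}$ such that
$$y=Mx+q,\qquad (x,y)\ge(0,0),\qquad x_iy_i=0\quad(i\in N).$$
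Our standing assumption is the one made in [Hot].

**Condition 1.1.**

(i) $M$ is a $P_*(\kappa)$-matrix for some $\kappa\ge0$, that is,
$$\xi^TM\xi+4\kappa\sum_{i\in N}\max\{0,\ \xi_i[M\xi]_i\}\ge0\qquad(\xi\in\mathbb R^n).\tag{1.1}$$

(ii) There is a point $(x^\circ,y^\circ)>(0,0)$ with $y^\circ=Mx^\circ+q$.

The method we study replaces the sign and complementarity conditions by equations in the Chen–Harker–Kanzow–Smale function
$$\phi(\mu,a,b)=a+b-\sqrt{(a-b)^2+4\mu^2},\qquad\mu>0.$$
This function is concave, being a linear function minus the Euclidean norm of $(a-b,2\mu)$.

Hotta, Inaba and Yoshise [HIY00] introduced the algorithm and analysed it for monotone problems. Hotta [Hot, Theorem 4.3] carried the analysis over to Condition 1.1. Both bounds contain the factor $\epsilon^{-6}\log(1/\epsilon)$. Other smoothing algorithms have been analysed for monotone LCP [HY00], for $P$-matrices [BX02], and, with polynomial complexity, for symmetric cone programming [DDLZ26]. These results do not contain Hotta's theorem, and we know of no other proof of it.

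Three observations shorten the proof.

1. The step that reduces $\mu$ needs no second-order analysis. Its length is bounded independently of $\mu$, so the triangle inequality controls the new residual. This removes both the Hessian of $\phi$ and the neighbourhoods of radius proportional to $1/\mu$ used in [Hot].
2. One consequence of (1.1), Lemma 3.1, bounds the iterates and the Newton directions and also shows that the directions exist. We need neither the lower estimates for the scaling factors in [Hot] nor the lemmas quoted there from [KMNY91].
3. One potential function counts damped and full Newton steps together. It also removes the logarithmic factor.

Several ingredients are not new. The shifted variables (3.1) and the scaled Newton system come from [HIY00]. The first half of the proof of Proposition 3.2 condenses Proposition 3.1 of [Hot]. The second half is a version of a standard interior-point estimate [KMNY91, Lemma 3.4]; see [MVV26] for a sharp estimate of this type. The potential function merges the two phases of the classical analysis of damped Newton methods (see, e.g., [PT20]). Everything we use is proved below.

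Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, $e=(1,\dots,1)^T$, and
$$\rho:=1+4\kappa.$$
We write $\Phi=\Phi(\mu,x,y)$ for the vector with components $\phi_i=\phi(\mu,x_i,y_i)$, and call $\|\Phi\|$ the residual.

## 2 The smoothing algorithm for $P_*(\kappa)$-LCP

At a point $(\mu,x,y)$ with $\mu>0$ and $y=Mx+q$, the Newton direction with parameters $(\sigma_\mu,\sigma_\phi)$ is defined by
$$\begin{gathered}\Delta\mu=-(1-\sigma_\mu)\mu,\qquad \Delta y=M\Delta x,\\ \nabla\phi(\mu,x_i,y_i)^T(\Delta\mu,\Delta x_i,\Delta y_i)=-(1-\sigma_\phi)\phi_i\quad(i\in N).\end{gathered}\tag{2.1}$$
We call it the *corrector* if $(\sigma_\mu,\sigma_\phi)=(1,0)$ and the *predictor* if $(\sigma_\mu,\sigma_\phi)=(1/2,1)$. We abbreviate $\Delta:=(\Delta x,\Delta y)$. The algorithm of [HIY00, Hot] is as follows.

**Algorithm.**

**Step 0:** Choose $\epsilon>0$ and $x^0\in\mathbb R^n$, and put $y^0:=Mx^0+q$. Choose $\mu_0>0$ with $\mu_0^2>x_i^0y_i^0$ for all $i\in N$. Put $k:=0$.

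**Step 1:** Stop if $\mu_k<\epsilon$. Otherwise put $(\mu,x,y):=(\mu_k,x^k,y^k)$.

- **Step 1.1:** While $\|\Phi\|>\epsilon$, compute the corrector and replace $(x,y)$ by $(x,y)+\theta\Delta$, where
$$\theta:=\min\Big\{1,\ \frac{\mu\|\Phi\|}{2\|\Delta\|^2}\Big\}.\tag{2.2}$$
- **Step 1.2:** Compute the predictor and take the full step: $\mu_{k+1}:=\mu/2$ and $(x^{k+1},y^{k+1}):=(x,y)+\Delta$. Increase $k$ by one and return to Step 1.

Each corrector or predictor step counts as one Newton iteration. We assume $\epsilon\le\mu_0$, since otherwise no step is taken, and we write $r_k:=\|\Phi(\mu_k,x^k,y^k)\|$.

## 3 Some basic estimates

At a point $(\mu,x,y)$ with $\mu>0$, put
$$u_i:=x_i-\frac{\phi_i}2,\qquad v_i:=y_i-\frac{\phi_i}2,\qquad R_i:=\sqrt{(x_i-y_i)^2+4\mu^2}.\tag{3.1}$$
Then $u_i+v_i=R_i$ and $u_i-v_i=x_i-y_i$. Consequently
$$u_iv_i=\mu^2,\qquad 0<u_i,v_i<R_i,\qquad \nabla\phi(\mu,x_i,y_i)=\frac2{R_i}(-2\mu,\ v_i,\ u_i).$$
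Multiplying the last equation of (2.1) by $R_i/(2\mu^2)$ turns the system for $\Delta$ into
$$\Delta y=M\Delta x,\qquad \frac{\Delta x_i}{u_i}+\frac{\Delta y_i}{v_i}=g_i\quad(i\in N),\tag{3.2}$$
where $g_i=-R_i\phi_i/(2\mu^2)$ for the corrector and $g_i=-1$ for the predictor.

The $P_*(\kappa)$ property enters only through the next lemma.

**Lemma 3.1.** *Let $M$ satisfy (1.1). If $\xi_i[M\xi]_i=a_i-b_i$ with $a_i,b_i\ge0$ for all $i\in N$, then $\sum_i b_i\le\rho\sum_i a_i$.*

*Proof:* Since $\max\{0,a_i-b_i\}\le a_i$, (1.1) gives $0\le\sum_i(a_i-b_i)+4\kappa\sum_ia_i$. ∎

For $\beta\ge0$ define
$$\gamma(\beta):=\frac{n\mu_0^2+(x^\circ+\frac\beta2e)^T(y^\circ+\frac\beta2e)}{\omega},\qquad \omega:=\min_{i\in N}\min\{x_i^\circ,y_i^\circ\}.$$
The function $\gamma$ is increasing, and $\gamma(\beta)\ge(\mu_0^2+\omega^2)/\omega\ge2\mu_0$.

**Proposition 3.2.** *Assume Condition 1.1. Let $0<\mu\le\mu_0$, $y=Mx+q$, $\Phi\le0$ and $\|\Phi\|\le\beta$. Then both Newton directions exist and are unique, and*
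$$\|\Delta\|^2\le\frac{\rho^5\gamma(\beta)^4}{4\mu^4}\|\Phi\|^2\quad\text{(corrector)},\qquad\quad \|\Delta\|^2\le\rho^3\gamma(\beta)^2n\quad\text{(predictor)}.$$

*Proof:* Put $u_i^\circ:=x_i^\circ-\phi_i/2$ and $v_i^\circ:=y_i^\circ-\phi_i/2$. Then $\omega\le u_i^\circ\le x_i^\circ+\beta/2$ and $\omega\le v_i^\circ\le y_i^\circ+\beta/2$. For $\xi=x-x^\circ$ we have
$$\xi_i[M\xi]_i=(u_i-u_i^\circ)(v_i-v_i^\circ)=(\mu^2+u_i^\circ v_i^\circ)-(u_iv_i^\circ+v_iu_i^\circ).$$
By Lemma 3.1,
$$\omega\sum_iR_i\le\sum_i(u_iv_i^\circ+v_iu_i^\circ)\le\rho\sum_i(\mu^2+u_i^\circ v_i^\circ)\le\rho\,\omega\gamma(\beta).$$
Hence $u_i,v_i<R_i\le\rho\gamma(\beta)$ for all $i$.

Now let $\Delta$ solve (3.2) with an arbitrary right-hand side $g$. Squaring the second equation and using $u_iv_i=\mu^2$ gives
$$\Delta x_i\Delta y_i=\frac{\mu^2}2g_i^2-\frac{\mu^2}2\Big(\frac{\Delta x_i^2}{u_i^2}+\frac{\Delta y_i^2}{v_i^2}\Big).$$
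Lemma 3.1 with $\xi=\Delta x$ yields
$$\frac{\|\Delta\|^2}{\rho^2\gamma(\beta)^2}\le\sum_i\Big(\frac{\Delta x_i^2}{u_i^2}+\frac{\Delta y_i^2}{v_i^2}\Big)\le\rho\|g\|^2.$$
The case $g=0$ shows that the square system (3.2) is nonsingular. The two bounds follow because $\|g\|\le\rho\gamma(\beta)\|\Phi\|/(2\mu^2)$ for the corrector and $\|g\|^2=n$ for the predictor. ∎

## 4 Complexity analysis of the algorithm

We first examine a single step. A superscript $+$ marks values after the step.

**Lemma 4.1.** *Assume Condition 1.1.*

(i) *The algorithm is well defined, and all its points satisfy $y=Mx+q$ and $\Phi\le0$.*

(ii) *A corrector step gives $\|\Phi^+\|\le(1-\frac34\theta)\|\Phi\|$.*

(iii) *A predictor step gives $\|\Phi^+\|\le B_1:=\epsilon+2\rho^{3/2}\sqrt n\,\gamma(\epsilon)$.*

*Proof:* (i): At the initial point $R_i^2=(x_i+y_i)^2+4(\mu_0^2-x_iy_i)>(x_i+y_i)^2$, so $\Phi<0$. Suppose that the current point has both properties. The direction exists by Proposition 3.2. In Step 1.1 it is nonzero because $g\ne0$, so $\theta\in(0,1]$. In Step 1.2 put $\theta=1$. The equation $\Delta y=M\Delta x$ preserves $y=Mx+q$. Concavity of $\phi$ and (2.1) give $\phi_i^+\le(1-\theta(1-\sigma_\phi))\phi_i\le0$.

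(ii): Write $z_i=x_i-y_i$ and $d_i=\Delta x_i-\Delta y_i$. By the arithmetic–geometric mean inequality,
$$R_i^+\le\frac{(R_i^+)^2+R_i^2}{2R_i}=R_i+\theta\frac{z_id_i}{R_i}+\theta^2\frac{d_i^2}{2R_i}.$$
The corrector equation reads $\Delta x_i+\Delta y_i-z_id_i/R_i=-\phi_i$. Since $R_i\ge2\mu$, we obtain
$$0\ge\phi_i^+\ge(1-\theta)\phi_i-\theta^2\frac{d_i^2}{2R_i}\ge(1-\theta)\phi_i-\theta^2\frac{\Delta x_i^2+\Delta y_i^2}{2\mu}.$$
The Euclidean norm is at most the $\ell_1$-norm, so $\|\Phi^+\|\le(1-\theta)\|\Phi\|+\theta^2\|\Delta\|^2/(2\mu)$. By (2.2), the last term is at most $\theta\|\Phi\|/4$.

(iii): With the same notation, $\mu^+<\mu$ and the triangle inequality give $R_i^+\le\|(z_i+d_i,2\mu)\|\le R_i+|d_i|$. Hence
$$0\ge\phi_i^+\ge\phi_i+\Delta x_i+\Delta y_i-|d_i|=\phi_i+2\min\{\Delta x_i,\Delta y_i\},$$
and so $\|\Phi^+\|\le\|\Phi\|+2\|\Delta\|$. In Step 1.2 we have $\|\Phi\|\le\epsilon$, and Proposition 3.2 with $\beta=\epsilon$ completes the proof. ∎

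**Theorem 4.2.** *Assume Condition 1.1 and $\epsilon\le\mu_0$. The following hold for every initial point allowed in Step 0.*

(i) *At iteration $k$, Step 1.1 takes no step if $r_k\le\epsilon$. Otherwise it takes at most*
$$\Big\lceil\frac43\Big(\log\frac{r_k}\epsilon+L_k(r_k-\epsilon)\Big)\Big\rceil\quad\text{steps, where}\quad L_k:=\frac{\rho^5\gamma(r_k)^4}{2\mu_k^5}.$$

(ii) *With $B:=\max\{r_0,B_1\}$, the total number of Newton iterations is at most*
$$\frac{(1+4\kappa)^5\,\gamma(B)^4\,B}{\epsilon^5}.$$

*Proof:* (i): By Lemma 4.1, the residual $r=\|\Phi\|$ stays at most $r_k$ during Step 1.1. Proposition 3.2 with $\beta=r_k$ therefore gives
$$\frac1\theta=\max\Big\{1,\ \frac{2\|\Delta\|^2}{\mu_kr}\Big\}\le1+L_kr.$$
Consider the increasing function $\Psi(r):=\log r+L_kr$, with $\Psi(0)=-\infty$. By Lemma 4.1(ii) and $\log(1-t)\le-t$,
$$\Psi(r^+)\le\Psi(r)-\tfrac34\theta(1+L_kr)\le\Psi(r)-\tfrac34.$$
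Step 1.1 ends as soon as $\Psi(r)\le\Psi(\epsilon)$, which proves (i).

(ii): Let $k=0,\dots,m$ be the iterations performed, so that $\mu_m=2^{-m}\mu_0\ge\epsilon$. Lemma 4.1(iii) gives $r_k\le B$ for all $k$. Allowing for the rounding in (i) and for the predictor, the number of steps in iteration $k$ is at most
$$2+\frac43\log\frac B\epsilon+\frac43L_kB\ \le\ \frac{2B}\epsilon+\frac{2\rho^5\gamma(B)^4B}{3\mu_k^5}.$$
Here we used $\log t\le t-1$ and $B\ge\epsilon$. Moreover,
$$m+1\le2^m\le\Big(\frac{\mu_0}\epsilon\Big)^4\le\frac{\gamma(B)^4}{16\epsilon^4},\qquad \sum_{k=0}^m\mu_k^{-5}\le\frac{32}{31}\epsilon^{-5}.$$
The total is thus at most $(\frac18+\frac{64}{93})\rho^5\gamma(B)^4B/\epsilon^5$, and $\frac18+\frac{64}{93}<1$. ∎

Since $B_1\le\mu_0+2\rho^{3/2}\sqrt n\,\gamma(\mu_0)$, the total is $O(\epsilon^{-5})$ for a fixed problem and initial point.

To recover Hotta's formulation it remains only to compare constants. Put
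$$K:=1+2\kappa,\qquad \beta_k:=\frac{20K^3\gamma(\epsilon)^2n}{\mu_k},\qquad \bar\beta:=\frac{20K^3\gamma(\epsilon)^2n}{\epsilon}.$$
The proof in [Hot] uses $r_k\le\beta_k$ for every $k$, but derives it only for points produced by Step 1.2. For $k=0$ it is a tacit assumption on the initial point, which we make explicit.

**Corollary 4.3.** (cf. Theorem 4.3 of [Hot]) *Assume Condition 1.1 and $\epsilon\le\mu_0$.*

(i) *Let $k\ge1$, or let $k=0$ and $r_0\le\beta_0$. If $r_k>\epsilon$, the number of steps in Step 1.1 of iteration $k$ is at most*
$$P_k:=\Big\lceil2\max\Big\{\frac{72K^5\gamma(\beta_k)^4r_k}{\mu_k^5},\ 1\Big\}\log\frac{r_k}\epsilon\Big\rceil.$$

(ii) *If $r_0\le\bar\beta$, in particular if $r_0\le\beta_0$, the total number of Newton iterations is at most*
$$\frac{640\,K^8\gamma(\bar\beta)^4\gamma(\epsilon)^2\,n}{\epsilon^6}.$$

*Proof:* We have $\rho\le2K$ and $\epsilon\le\mu_k\le\gamma(\epsilon)/2$. Hence $B_1\le7K^3n\gamma(\epsilon)\le\beta_k\le\bar\beta$.

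(i): It follows that $r_k\le\beta_k$. If $A$ is the first entry of the maximum in $P_k$, then $L_kr_k\le\frac29A$. Now apply Theorem 4.2(i), using $r_k-\epsilon\le r_k\log(r_k/\epsilon)$ and $\frac43(1+\frac29A)\le2\max\{A,1\}$.

(ii): Insert $B\le\bar\beta$ and $\rho^5\le32K^5$ in Theorem 4.2(ii). ∎

The constant $\bar\gamma(\beta,\mu_0)$ of [Hot] is at least our $\gamma(\beta)$. The proof above works verbatim if this larger constant replaces $\gamma$ in $\beta_k$, $\bar\beta$ and both bounds, and part (i) is then Hotta's statement. Hotta's total comes from inserting $r_k\le\beta_k\le\bar\beta$ in $P_k$ and summing over $k$, which gives
$$O\Big(\frac{K^8\bar\gamma^6n}{\epsilon^6}\log\frac{K^3\bar\gamma^2n}{\epsilon^2}\Big),\qquad\bar\gamma=\bar\gamma(\bar\beta,\mu_0).$$
(The corresponding display is only partly legible in our copy of [Hot], so we have recomputed it from the proof there.) Part (ii) gives this bound without the logarithm.

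## 5 Concluding remarks

Under Condition 1.1, Theorem 4.2 bounds the work of the algorithm from every admissible initial point. It contains Hotta's theorem and, for $\kappa=0$, covers the monotone setting of [HIY00]. We do not claim that the exponent $5$ is optimal.

We close by showing that the conditions on $r_0$ in Corollary 4.3 cannot be dropped. The example plays no part in the proofs above. For large $t$, take $n=2$, $\mu_0=\epsilon=1$ and
$$M=\frac1t\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad q=e-Me,\qquad x^\circ=y^\circ=e,\qquad x^0=(1+t,\ 1-t)^T.$$
Then $\kappa=0$, $y^0=0$ and $r_0=2t-2+o(1)$. None of $\gamma$, $\bar\gamma$, $\beta_0$, $\bar\beta$ depends on $t$. Without the conditions on $r_0$, part (i) would therefore bound the first run of Step 1.1 by $O(t\log t)$, and part (ii) would bound it by $O(1)$.

Consider the first point of this run with $\|\Phi\|\le2t-6$. At that point $x_2>\phi_2/2\ge3-t$, so
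$$y_1=1+\frac{x_2-1}t>\frac2t,\qquad x_1\le u_1=\frac1{v_1}\le\frac1{y_1}<\frac t2.$$
The steps leading to it thus have total length at least $t/2$. By (2.2) and Lemma 4.1(ii), a step of length $\ell=\theta\|\Delta\|$ satisfies
$$\ell^2\le\tfrac12\theta\|\Phi\|\le\|\Phi\|-\|\Phi^+\|.$$
So the last of these steps has length at most $\sqrt{2t}$, and the squared lengths of the $p$ earlier steps sum to at most $6$. The Cauchy–Schwarz inequality gives $\sqrt{6p}+\sqrt{2t}\ge t/2$. Hence $p=\Omega(t^2)$, which exceeds both bounds.
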